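# On the Stationarity Attainable by DCA-based Algorithms with Exact Active Sets for Structured Nonsmooth DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study level-bounded difference-of-convex programs with strongly convex components, the subtracted one being a maximum of $m$ functions with Lipschitz gradients. Dong and Tao proved that the DC algorithm (DCA) with active gradients converges linearly to a weak d-stationary point under three regularity assumptions. Weak d-stationarity depends on the DC decomposition, and we ask which properties of the objective itself can be guaranteed. If ties are resolved in favor of the least recently used piece, every accumulation point is Clarke stationary. No rule can guarantee Mordukhovich stationarity: on a piecewise polynomial program in three variables, the iterates converge from an open set, without meeting a tie, to a point on a concave kink of the objective. In fact, every rational, positively homogeneous, piecewise linear function that is Clarke stationary at the origin occurs, after adding two variables, as the directional derivative at such a limit. Greedy selection can do worse. With three quadratic pieces, the complete DCA can converge from an open set to a nonstationary point of a strongly convex quadratic. Greedy look-ahead of depth $\ell$ guarantees Clarke stationarity exactly when $\ell\ge m-1$. All counterexamples satisfy the three regularity assumptions.

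**Keywords** Difference-of-convex algorithm · Weak d-stationarity · Clarke stationarity · Mordukhovich stationarity · Active sets · Counterexample

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52

## 1 Introduction

The DC algorithm (DCA) minimizes a difference of convex functions $F=H-G$ by repeatedly linearizing $G$ and solving the resulting convex program [1,2]. When both components are nonsmooth, the quality of its output is a delicate matter. The classical theory yields a *critical point*, a notion that depends on the decomposition. For $G$ a finite maximum of smooth convex pieces, Pang, Razaviyayn and Alvarado [3] obtained *d(irectional)-stationary* points by solving one subproblem for each piece that is active up to a fixed tolerance $\varepsilon>0$. We refer to their method as ε-DCA.

Dong and Tao [4] analyzed ε-DCA together with a cheaper method, sDCA, which linearizes a single exactly active piece. They proved that sDCA converges linearly to a *weak d-stationary* point under an error bound, a separation condition and a linear regularity condition. However, weak d-stationarity also depends on the decomposition, and it may hold where $F$ is smooth with a nonzero gradient. A one-dimensional example in [3] shows that exact active sets do not suffice for d-stationarity. Two standard notions that are intrinsic to $F$ remain, namely M(ordukhovich)-stationarity and the weaker Clarke stationarity. The limit in that example has both properties.

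Our purpose is to determine how far the conclusion of [4] for sDCA can be improved in these terms. Under the blanket assumption of [4], we prove three results.

First, Clarke stationarity can be guaranteed with one subproblem per iteration. It suffices to select the active piece that was used least recently (Theorem 4.1).

Second, and mainly, M-stationarity cannot be guaranteed by any selection rule. We construct piecewise polynomial programs on which, from an open set of starting points, only one piece is active at each iterate and the limit is not M-stationary (Theorem 5.1 and Corollary 5.1). The construction also defeats ε-DCA with any prescribed geometrically vanishing tolerance. It realizes a rational, positively homogeneous, piecewise linear function as the first-order model at the limit whenever that function is Clarke stationary at the origin (Corollary 5.2).

Third, solving the subproblems of *all* active pieces and keeping the best does not even guarantee Clarke stationarity. This method is ε-DCA with $\varepsilon=0$ or, depending on the merit function, the complete DCA. It can fail on $F(x)=\frac12\|x-c\|^2$ in the plane (Theorem 6.1). We also find the exact depth of look-ahead that repairs the greedy choice.

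The counterexamples satisfy every assumption of the linear convergence theory of [4], so the failures occur at a linear rate.

Section 2 fixes the setting and reviews earlier work, and Section 3 collects three lemmas. Sections 4, 5 and 6 prove the three results in the order above. Section 7 concludes.

## 2 Problem Setting, Terminology and Related Works

The problem under study is

$$\min_{x\in X}\ F(x):=H(x)-G(x),\qquad G(x):=\max_{1\le i\le m}g_i(x). \tag{1}$$

The blanket assumption of [4] is in force throughout.

**Assumption 1**

*(a) $X\subseteq\mathbb R^n$ is nonempty, closed and convex.*

*(b) $H$ and all $g_i$ are proper, closed and strongly convex with modulus $\sigma>0$, and they are finite on an open set containing $X$.*

*(c) Each $g_i$ is continuously differentiable at the points of $X$, and $\nabla g_i$ is $L$-Lipschitz on $X$.*

*(d) On $X$, the function $F$ is bounded below and has bounded sublevel sets.*

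Write $\iota_X$ for the indicator function of $X$, and set

$$\mathcal M_\varepsilon(x):=\{i: g_i(x)\ge G(x)-\varepsilon\},\qquad \mathcal M(x):=\mathcal M_0(x),$$

$$T^{(i)}(x):=\operatorname*{argmin}_{y\in X}\{H(y)-\langle\nabla g_i(x),y\rangle\}.$$

An *sDCA sequence* is a sequence in $X$ satisfying

$$i_k\in\mathcal M(x^k),\qquad x^{k+1}=T^{(i_k)}(x^k).$$

It is *tie-free* if every $\mathcal M(x^k)$ is a singleton. In that case $G$ is differentiable at each iterate, so the classical DCA generates the same sequence. In ε-DCA, the index $i_k$ instead minimizes $F(T^{(i)}(x^k))+\frac\sigma2\|T^{(i)}(x^k)-x^k\|^2$ over $i\in\mathcal M_\varepsilon(x^k)$.

The stationary set and the dominance region of the $i$th piece are

$$\Omega^{(i)}:=\{x\in X:\nabla g_i(x)\in\partial(H+\iota_X)(x)\},\qquad \mathcal D^{(i)}:=\{x\in X: i\in\mathcal M(x)\}.$$

A point is *weak d-stationary* if it belongs to some $\Omega^{(i)}\cap\mathcal D^{(i)}$. The rate analysis in [4] uses the following conditions.

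**Assumption 2** *For each $i$ with $\Omega^{(i)}\cap\mathcal D^{(i)}\ne\emptyset$:*

*(A) For each $\zeta$ there are $\tau,\epsilon>0$ such that $\operatorname{dist}(x,\Omega^{(i)})\le\tau\|x-T^{(i)}(x)\|$ whenever $x\in\mathcal D^{(i)}$, $F(x)\le\zeta$ and $\|x-T^{(i)}(x)\|\le\epsilon$.*

*(B) The distances between points of $\Omega^{(i)}\cap\mathcal D^{(i)}$ with different values of $F$ are bounded away from zero.*

*(C) For each $\bar x\in\Omega^{(i)}\cap\mathcal D^{(i)}$ there is $\eta$ such that $\operatorname{dist}(x,\Omega^{(i)}\cap\mathcal D^{(i)})\le\eta\operatorname{dist}(x,\Omega^{(i)})$ for all $x\in\mathcal D^{(i)}$ near $\bar x$.*

Let $F'$ denote the directional derivative and $F^\circ$ the Clarke directional derivative. Let $\partial_C$ and $\partial_M$ denote the Clarke and the limiting (Mordukhovich) subdifferentials [5,6]. A point $\bar x\in X$ is

- *d-stationary* if $F'(\bar x;y-\bar x)\ge0$ for all $y\in X$;
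- *M-stationary* if $0\in\partial_M(F+\iota_X)(\bar x)$;
- *Clarke stationary* if $F^\circ(\bar x;y-\bar x)\ge0$ for all $y\in X$.

Each condition implies the next, and none depends on the decomposition.

It is well known that a critical point need not be Clarke stationary [7,8]. A standard example is the origin for $F(x)=\max\{x,0\}-\max\{-x,0\}$ [8]. There, DCA stops only through a poor choice of subgradient, and a test of both active pieces reveals the descent. The example of [3] mentioned above is $F(x)=x^2/2-\max\{-x,0\}$. Its iterates approach the origin from the right with $F'(x^k)\to0$, so their limit is M-stationary.

Tao and Li [9] refined the rate analysis of [4], dispensing with linear regularity under piecewise error bound and isocost conditions. Their conclusion for sDCA is still weak d-stationarity. Methods that reach d-stationarity use information beyond the exact active set. They use a fixed positive tolerance [3,10,11], vanishing tolerances that are assumed to capture the pieces active at the limit [12], or random perturbations and directions [13,14]. The double bundle method [15] reaches Clarke stationarity through a separate escape procedure. We are not aware of earlier results deciding whether Clarke or M-stationarity can be secured by the choice of active gradients alone.

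Two ideas below have older sources. Selection by recency is adapted from anti-stalling rules for the simplex method [16]; a related device is used in [11] to save subproblems when the tolerance is positive. The failure in Section 6 is a form of jamming, familiar from feasible direction methods [17].

## 3 Preliminaries and Technical Lemmas

We first record what we use from [4, inequality (12), Lemma 4.2, Theorems 4.1 and 4.2].

**Lemma 3.1**

*(i) Each $T^{(i)}$ is Lipschitz on $X$, and $F(T^{(i)}(x))\le F(x)-\frac\sigma2\|T^{(i)}(x)-x\|^2$ for $i\in\mathcal M(x)$.*

*(ii) Every sDCA sequence is bounded, $F(x^k)$ converges, $\|x^{k+1}-x^k\|\to0$, and all accumulation points are weak d-stationary.*

*(iii) Under Assumption 2, every sDCA sequence converges R-linearly.*

The optimality condition for $x^+=T^{(i)}(x)$ reads

$$H'(x^+;y-x^+)\ge\langle\nabla g_i(x),y-x^+\rangle,\qquad\forall y\in X. \tag{2}$$

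The next lemma will verify Assumption 2 in all our examples.

**Lemma 3.2** *If every $F_i:=H-g_i$ is strongly convex on $X$, then Assumption 2 holds.*

*Proof* The set $\Omega^{(i)}$ consists of the unique minimizer $x^*$ of $F_i$ on $X$. Hence (B) is trivial and (C) holds with $\eta=1$. Let $\sigma'$ be a modulus of strong convexity of $F_i$, and let $x^+=T^{(i)}(x)$. By (2), strong convexity and $F_i(x^*)\le F_i(x^+)$,

$$-L\|x-x^+\|\,\|x^*-x^+\|\le F_i'(x^+;x^*-x^+)\le-\frac{\sigma'}2\|x^*-x^+\|^2 .$$

Thus $\|x-x^*\|\le(1+2L/\sigma')\|x-x^+\|$ for all $x\in X$, which gives (A). □

Near a point that is not Clarke stationary, the pieces can be ranked so that each short step activates a piece of higher rank.

**Lemma 3.3** *Let $\bar x,y\in X$ satisfy $F^\circ(\bar x;y-\bar x)<0$, and put $\beta_i:=\langle\nabla g_i(\bar x),y-\bar x\rangle$. There is a neighborhood $U$ of $\bar x$ with the following property. If $x\in U\cap X$ and $T^{(i)}(x)\in U$, then $\beta_j>\beta_i$ for some $j\in\mathcal M(T^{(i)}(x))$.*

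*Proof* Otherwise there are an index $i$ and points $x_\nu\to\bar x$ of $X$ such that $x_\nu^+:=T^{(i)}(x_\nu)\to\bar x$ and $\beta_j\le\beta_i$ for all $j\in\mathcal M(x_\nu^+)$. Put $d_\nu:=y-x_\nu^+$. By (2) and the continuity of the gradients,

$$H'(x_\nu^+;d_\nu)\ge\beta_i-o(1),\qquad G'(x_\nu^+;d_\nu)=\max_{j\in\mathcal M(x_\nu^+)}\langle\nabla g_j(x_\nu^+),d_\nu\rangle\le\beta_i+o(1).$$

Therefore $F^\circ(x_\nu^+;d_\nu)\ge F'(x_\nu^+;d_\nu)\ge-o(1)$. Since $F^\circ$ is jointly upper semicontinuous [5, Proposition 2.1.1], we obtain $F^\circ(\bar x;y-\bar x)\ge0$, a contradiction. □

## 4 Convergence of sDCA to Clarke Stationary Points

An index $j$ is *passed over* at iteration $k$ if $j\in\mathcal M(x^k)$ and $j\ne i_k$. An sDCA sequence has *bounded waiting* if there is an integer $W\ge0$ such that each index is passed over at most $W$ times in any stretch of consecutive iterations in which it is not selected. Tie-free sequences have this property with $W=0$. Algorithm 1 enforces it in general.

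> **Algorithm 1** sDCA with the least recently used active piece
>
> Initialization: choose $x^0\in X$ and arrange $1,\dots,m$ in a list.
>
> For $k=0,1,2,\dots$
> 1. Let $i_k$ be the first index in the list that belongs to $\mathcal M(x^k)$.
> 2. Set $x^{k+1}\leftarrow T^{(i_k)}(x^k)$ and move $i_k$ to the end of the list.

An index advances one position whenever it is passed over, and it moves back only when selected. Hence Algorithm 1 has bounded waiting with $W=m-1$.

**Theorem 4.1** *Every accumulation point of an sDCA sequence with bounded waiting is Clarke stationary. In particular, under Assumption 2, Algorithm 1 converges R-linearly to a point that is both weak d-stationary and Clarke stationary.*

*Proof* Suppose an accumulation point $\bar x$ is not Clarke stationary. Take $U$ and $\beta_i$ from Lemma 3.3, and relabel the pieces so that $\beta_1\ge\dots\ge\beta_m$. Assume that $x^a,x^{a+1},\dots,x^b$ all lie in $U$. Let $n_i$ count the iterations $k\in[a,b-1]$ with $i_k=i$.

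Fix $j$, and cut $[a,b]$ after each of the $n_j$ selections of $j$ in $[a,b-1]$. In each of the resulting $n_j+1$ blocks, $j$ can be selected only at the last iteration. So $j$ is active at most $(W+1)(n_j+1)$ times in $[a,b]$.

By Lemma 3.3, each iteration counted by $n_i$ is followed by one at which some $j<i$ is active. Consequently,

$$n_i\le(W+1)\sum_{j<i}(n_j+1).$$

The sums $S_i:=\sum_{j\le i}(n_j+1)$ thus satisfy $S_0=0$ and $S_i+1\le(W+2)(S_{i-1}+1)$. It follows that $b-a\le S_m<(W+2)^m$.

On the other hand, $\bar x$ is an accumulation point and the steps tend to zero. Hence $U$ contains arbitrarily long stretches of consecutive iterates, a contradiction. The last assertion follows from Lemma 3.1. □

*Remark 4.1* If $F$ is Clarke regular, for instance convex, weakly convex or continuously differentiable near $X$, then $F^\circ=F'$. In that case Algorithm 1 computes d-stationary points for every decomposition satisfying Assumption 1.

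For tie-free sequences the conclusion has a slightly more precise form, which motivates the construction of the next section.

**Proposition 4.1** *Let $\bar x$ be an accumulation point of a tie-free sDCA sequence. Then there are $p\in\{1,\dots,m\}$ and $\xi_1,\dots,\xi_p\in\partial_M(F+\iota_X)(\bar x)$ with $\xi_1+\dots+\xi_p=0$.*

*Proof* We have $G=g_{i_k}$ near $x^k$ and $\nabla g_{i_{k-1}}(x^{k-1})\in\partial(H+\iota_X)(x^k)$. So $\nabla g_{i_{k-1}}(x^{k-1})-\nabla g_{i_k}(x^k)$ is a Fréchet subgradient of $F+\iota_X$ at $x^k$.

Choose a subsequence along which $x^k\to\bar x$ and $(i_k,\dots,i_{k+m})$ equals a fixed tuple $(j_0,\dots,j_m)$. Since the steps tend to zero, passing to the limit gives

$$\nabla g_{j_{l-1}}(\bar x)-\nabla g_{j_l}(\bar x)\in\partial_M(F+\iota_X)(\bar x),\qquad l=1,\dots,m.$$

There are $a<b$ with $j_a=j_b$, and the sum over $l=a+1,\dots,b$ telescopes to zero. □

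## 5 Linear Convergence of sDCA to Points That Are Not M-Stationary

We now prove a converse to the results of Section 4. Let $f:\mathbb R^N\to\mathbb R$ be positively homogeneous and piecewise linear, that is,

$$f(z)=\max_{a\in P}\langle a,z\rangle-\max_{a\in Q}\langle a,z\rangle \tag{3}$$

for nonempty finite sets $P,Q\subset\mathbb R^N$. Let $V(f)$ be the finite set of vectors $v$ such that $f=\langle v,\cdot\rangle$ on some nonempty open set. Then $\partial_Cf(0)=\operatorname{conv}V(f)$ by [5, Theorem 2.5.1]. We call $f$ *balanced* if some nonempty finite list of elements of $V(f)$, with repetitions allowed, sums to zero.

For $x=(t,u,s)\in\mathbb R\times\mathbb R\times\mathbb R^N$, $\delta>0$ and $w\in\mathbb R^N$, consider

$$F(x)=f(z)+E(x),\qquad E(x):=\tfrac12\big(t^2+u^2+\|z\|^2\big),\qquad z:=s+\delta\,t\,u\,w . \tag{4}$$

The map $x\mapsto(t,u,z)$ is a diffeomorphism whose derivative at the origin is the identity. By the rules for smooth sums and changes of coordinates [6, Exercises 8.8 and 10.7],

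$$F'(0;(t,u,s))=f(s),\qquad \partial_MF(0)=\{(0,0)\}\times\partial_Mf(0). \tag{5}$$

**Theorem 5.1** *Let $f$ be balanced and let $q\in(0,1)$. There are $w$, $\delta>0$ and a program (1) with objective (4) on the closed unit ball $X\subset\mathbb R^{N+2}$ such that the following properties hold:*

*(i) Near $X$, each $g_i$ is a polynomial of degree at most four, and $H$ is a finite maximum of such polynomials.*

*(ii) Assumptions 1 and 2 are satisfied.*

*(iii) For every $x^0$ in a nonempty open subset of $X$, the sDCA sequence is tie-free and converges Q-linearly to the origin.*

*(iv) There is $\gamma>0$ such that all these sequences satisfy $G(x^k)-g_i(x^k)>\gamma q^k$ for all $k$ and all $i\ne i_k$.*

In the construction, the variable $t$ contracts and supplies the decrease of $F$. The bilinear term in $z$ transfers the $s$-slope of the linearized piece to the next value of $u/t$. This ratio therefore records which piece was just used, and it selects the piece to be used next. The iterates cycle through regions on which the gradients of $f$ sum to zero.

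### 5.1 The Construction

Take a shortest list $v_1,\dots,v_p\in V(f)$ with zero sum, and read the subscripts $j$ modulo $p$. Put $b_j:=-(v_1+\dots+v_j)$, so that

$$b_j+v_j=b_{j-1}. \tag{6}$$

The vectors $b_1,\dots,b_p$ are distinct, since otherwise a shorter list would sum to zero.

For each $j$, choose a point $e_j$ near which $f=\langle v_j,\cdot\rangle$ and at which the second maximum in (3) has a unique maximizer $a_j\in Q$. This is possible because ties are confined to finitely many hyperplanes.

Fix $\lambda\in(\sqrt q,1)$ and put $\alpha:=\lambda/(1-\lambda)$. Choose $w$ so that the $p$ numbers $\langle w,b_j\rangle$ are distinct, and define

$$\theta_j:=\frac{\langle w,b_{j-1}\rangle}{\alpha},\qquad d_j:=\sum_{r\ge1}\lambda^{2r}e_{j+r}.$$

These definitions give

$$\lambda(1+\alpha)=\alpha,\qquad \lambda\big(\theta_{j+1}+\langle w,b_j\rangle\big)=\langle w,b_j\rangle,\qquad \lambda^2(e_{j+1}+d_{j+1})=d_j. \tag{7}$$

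Next, fix $\rho>0$ so small that $|\theta_j-\theta_l|\ge4\rho$ for $j\ne l$, and that on the closed ball of radius $\rho$ about $e_j$ we have $f=\langle v_j,\cdot\rangle$ and $a_j$ remains the unique maximizer.

Only $\delta$ remains to be chosen. All constants in $O(\cdot)$ below depend only on the data fixed so far. Define

$$\varphi_j(x):=\frac\alpha2t^2+\frac\delta2\big(u^2+\|z\|^2\big)+\langle b_j-a_j,z\rangle-\frac{\delta^2}2(u-\delta\theta_jt)^2+\delta^5t^2\langle d_j,z\rangle, \tag{8}$$

$$g_{a,j}:=\langle a,z\rangle+\varphi_j\quad(a\in Q),\qquad h_{a,j}:=\langle a,z\rangle+\varphi_j+E\quad(a\in P).$$

These formulas are used on the closed ball of radius two, and the functions are set to $+\infty$ outside it. Let $G:=\max g_{a,j}$ and $H:=\max h_{a,j}$, so that $m=p|Q|$. The term $\max_j\varphi_j$ is common to $H$ and $G$. Hence $H-G$ is the function (4), and assertion (i) of the theorem holds.

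**Lemma 5.1** *Assumptions 1 and 2 hold for all sufficiently small $\delta$.*

*Proof* Uniformly on the ball of radius two, the Hessian of $g_{a,j}$ evaluated on $x'=(t',u',s')$ equals

$$\alpha t'^2+\delta\big(u'^2+\|s'\|^2\big)+2\delta\langle a+b_j-a_j,w\rangle t'u'+O(\delta^2)\|x'\|^2 .$$

The cross term is at most $\frac\alpha2t'^2+O(\delta^2)u'^2$ in absolute value. Thus $g_{a,j}$ is strongly convex with modulus $\delta/2$ for small $\delta$. The same computation applies with $a\in P$, and $\nabla^2E=I+O(\delta)$. So $H$ is strongly convex with the same modulus. The remaining parts of Assumption 1 follow from the compactness of $X$.

Every difference $h_{a',j'}-g_{a,j}$ has Hessian $I+O(\delta)$. Therefore $H-g_{a,j}$ is a maximum of functions that are strongly convex with modulus $1/2$, and Lemma 3.2 applies. □

### 5.2 Analysis of the Iteration

On the half-space $t>0$ we use the coordinates $(t,\hat u,\hat z)$ defined by

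$$u=\delta t\,\hat u,\qquad z=\delta^5t^2\,\hat z .$$

Consider the nonempty open sets

$$R_j:=\{x:\ 0<t<\tfrac12,\ \ |\hat u-\theta_j|<\rho,\ \ \|\hat z-e_j\|<\rho\}.$$

On $R_j$ we have $\|x\|=t(1+O(\delta))$, so $R_j\subset\operatorname{int}X$ for small $\delta$. Abbreviate

$$g^j:=g_{a_j,j},\qquad h^j:=g^j+\langle v_j,z\rangle+E.$$

**Lemma 5.2** *For each sufficiently small $\delta$ there is $\gamma_0>0$ such that $g^j-g_{a,l}\ge\gamma_0t^2$ on $R_j$ whenever $(a,l)\ne(a_j,j)$. In particular, $G=g^j$ and $H=h^j$ on $R_j$.*

*Proof* For $x\in R_j$ and $l\ne j$, we have $|\hat u-\theta_l|\ge3\rho$. By (8),

$$\varphi_j-\varphi_l=\frac{\delta^4t^2}2\Big[(\hat u-\theta_l)^2-(\hat u-\theta_j)^2\Big]+O(\delta^5)t^2\ \ge\ \delta^4t^2\big(4\rho^2-O(\delta)\big).$$

For $a\in Q\setminus\{a_j\}$, we have $\langle a_j-a,z\rangle=\delta^5t^2\langle a_j-a,\hat z\rangle$. By the choice of $\rho$, the last inner product has a positive lower bound. The first claim follows because

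$$g^j-g_{a,l}=\langle a_j-a,z\rangle+\varphi_j-\varphi_l .$$

Finally, $f(z)=\langle v_j,z\rangle$ on $R_j$ by homogeneity, so $H=F+G=h^j$ there. □

**Lemma 5.3** *For all sufficiently small $\delta$, the sDCA step maps every $x\in R_j$ to a point $x^+\in R_{j+1}$. The first coordinate of $x^+$ is $(\lambda+O(\delta))t$, uniformly in $x$.*

*Proof* By Lemma 5.2 and the convexity of $H$, it suffices to find such a point $x^+\in R_{j+1}$ satisfying

$$\nabla h^{j+1}(x^+)=\nabla g^j(x). \tag{9}$$

A function written as $K(t,u,z)$ has the following gradient with respect to $(t,u,s)$:

$$\big(K_t+\delta u\langle w,K_z\rangle,\ \ K_u+\delta t\langle w,K_z\rangle,\ \ K_z\big).$$

For $K=g^j$, formula (8) gives

$$K_t=t\big(\alpha+\delta^4\theta_j(\hat u-\theta_j)+2\delta^{10}t^2\langle d_j,\hat z\rangle\big),$$

$$K_u=\delta t\big(\delta\hat u-\delta^2(\hat u-\theta_j)\big),\qquad K_z=b_j+\delta^5t^2(d_j+\delta\hat z).$$

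Passing from $g^j$ to $h^j$ adds $t$, $\delta t\hat u$ and $v_j+\delta^5t^2\hat z$ to these three quantities. Let $\pi$ stand for various scalar or vector polynomials in $(\delta,t,\hat u,\hat z)$ whose coefficients depend only on the fixed data. Using (6), we obtain

$$\nabla g^j=\Big(t(\alpha+\delta\pi),\ \ \delta t\big(\langle w,b_j\rangle+\delta\pi\big),\ \ b_j+\delta^5t^2(d_j+\delta\pi)\Big),$$

$$\nabla h^{j+1}=\Big(t(1+\alpha+\delta\pi),\ \ \delta t\big(\hat u+\langle w,b_j\rangle+\delta\pi\big),\ \ b_j+\delta^5t^2(\hat z+d_{j+1}+\delta\pi)\Big).$$

We seek $x^+$ with coordinates $(\omega t,\hat u^+,\hat z^+)$. The constant terms $b_j$ cancel in (9). After its three blocks are divided by $t$, $\delta t$ and $\delta^5t^2$, equation (9) becomes

$$\Lambda(\zeta):=\begin{pmatrix}\omega(1+\alpha)-\alpha\\ \omega\big(\hat u^++\langle w,b_j\rangle\big)-\langle w,b_j\rangle\\ \omega^2(\hat z^++d_{j+1})-d_j\end{pmatrix}=\delta\,\Pi(\delta,t,\hat u,\hat z,\zeta), \tag{10}$$

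where $\zeta:=(\omega,\hat u^+,\hat z^+)$ and $\Pi$ is a polynomial map.

By (7), $\Lambda$ vanishes at $\zeta_0:=(\lambda,\theta_{j+1},e_{j+1})$. Its Jacobian there is block triangular with diagonal blocks $1+\alpha$, $\lambda$ and $\lambda^2I$. So $\Lambda$ has a Lipschitz local inverse with $\Lambda^{-1}(0)=\zeta_0$.

The coordinates $(t,\hat u,\hat z)$ of points of $R_j$ range over a bounded set that is independent of $\delta$. Hence, for small $\delta$ and all $x\in R_j$, the continuous map $\zeta\mapsto\Lambda^{-1}(\delta\Pi)$ sends the closed unit ball about $\zeta_0$ into a ball of radius $O(\delta)$ about $\zeta_0$. Brouwer's theorem gives a solution of (10) with $\|\zeta-\zeta_0\|=O(\delta)$. For small $\delta$, this solution has $0<\omega<1$ and defines a point of $R_{j+1}$. □

*Proof of Theorem 5.1* Assertion (i) holds by construction, and (ii) is Lemma 5.1. Take $\delta$ so small that Lemmas 5.1–5.3 apply and that every step in Lemma 5.3 satisfies

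$$\omega\ge\sqrt q,\qquad \|x^+\|\le\tfrac{1+\lambda}2\|x\|.$$

This is possible because both $\omega$ and $\|x^+\|/\|x\|$ equal $\lambda+O(\delta)$.

Let $x^0$ belong to the open set $\{x\in R_0: t>1/4\}$. By induction, $x^k\in R_k$ for all $k$, which proves (iii). The first coordinate of $x^k$ satisfies $t_k^2>q^k/16$. Lemma 5.2 then gives (iv) with $\gamma=\gamma_0/16$. □

### 5.3 Consequences

**Corollary 5.1** *Let $C>0$ and $q\in(0,1)$. There is a piecewise polynomial program (1) with $n=3$ and $m=4$, satisfying Assumptions 1 and 2, with the following property. From each point of a nonempty open set, DCA with any choice of subgradients and ε-DCA with any tolerances $0\le\varepsilon_k\le Cq^k$ generate the same sequence. This sequence converges Q-linearly to an interior point of $X$ that is not M-stationary.*

*Proof* Apply Theorem 5.1 to $f(s)=-|s|$, with $P=\{0\}$, $Q=\{-1,1\}$ and $p=2$. By (5), $\partial_MF(0)=\{(0,0,-1),(0,0,1)\}$. Multiplying $H$ and all $g_i$ by $C/\gamma$ changes neither the maps $T^{(i)}$ nor the failure of M-stationarity. After this scaling, (iv) shows that $\mathcal M_{\varepsilon_k}(x^k)$ is a singleton for every $k$. □

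In the coordinates $(t,u,z)$, the unscaled objective is, up to an additive constant, half the squared distance to the pair $(0,0,\pm1)$. The iterates converge to the midpoint of this pair. The objective is smooth near every iterate, and $\|\nabla F(x^k)\|\to1$.

Theorem 5.1 and Proposition 4.1 together give an exact description in two cases. Call $f$ *attainable* if there is a program (1) with $0\in\operatorname{int}X$, whose objective has the form (4) near the origin, that admits a tie-free sDCA sequence converging to the origin.

**Corollary 5.2** *Let $f$ have the form (3).*

*(i) If $V(f)\subset\mathbb Q^N$, then $f$ is attainable if and only if $0\in\partial_Cf(0)$.*

*(ii) If $f$ is concave, then $f$ is attainable if and only if it is balanced.*

*Proof* Suppose $f$ is attainable. By Proposition 4.1 and (5), finitely many elements of $\partial_Mf(0)$ sum to zero. Since $\partial_Cf(0)$ is convex and contains $\partial_Mf(0)$, we get $0\in\partial_Cf(0)$. A concave $f$ of the form (3) has Fréchet subgradients only where it is locally linear. So $\partial_Mf(0)=V(f)$ in that case, and $f$ is balanced.

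Conversely, every balanced $f$ is attainable by Theorem 5.1. If $V(f)$ is rational and $0\in\operatorname{conv}V(f)$, then the convex weights representing zero form a nonempty rational polytope. Clearing the denominators of one of its vertices shows that $f$ is balanced. □

*Remark 5.1* Rationality cannot be omitted from (i). By (ii), the function $\min\{s,-\sqrt2\,s\}$ is not attainable, although it is Clarke stationary at the origin.

## 6 Linear Convergence of the Complete DCA to a Nonstationary Point

Algorithm 1 ignores how much decrease a piece offers. It is natural to compute instead $y=T^{(i)}(x^k)$ for every $i\in\mathcal M(x^k)$ and to keep an index that minimizes

$$F(y)+\frac\nu2\|y-x^k\|^2,\quad\text{with }\nu\in[0,\sigma]\text{ fixed}, \tag{11}$$

or

$$H(y)-g_i(x^k)-\langle\nabla g_i(x^k),y-x^k\rangle. \tag{12}$$

Rule (11) with $\nu=\sigma$ is ε-DCA with $\varepsilon=0$. The quantity (12) is the dual DC objective at $\nabla g_i(x^k)$. That objective is concave on $\partial G(x^k)$, so rule (12) minimizes it over all of $\partial G(x^k)$. This is the complete DCA [1].

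We also consider *look-ahead of depth $\ell$*. At iterations $0,\ell,2\ell,\dots$, this method enumerates all paths of $\ell$ sDCA steps from the current point. It then follows a path whose endpoint has the least value of $F$.

**Theorem 6.1** *Let $X=\mathbb R^2$, $e=(0,1)$ and $F(x)=\frac12\|x+e\|^2$, so that $\nabla F(0)=e\ne0$.*

*(i) For every $\ell\ge1$, $F$ has a decomposition with $m=\ell+2$ quadratic functions $g_i$, satisfying Assumptions 1 and 2 with $\sigma=1$, for which look-ahead of depth $\ell$ converges R-linearly to the origin from a nonempty open set.*

*(ii) There is such a decomposition with $m=3$ for which the same holds for rules (11) and (12).*

*Along these sequences, the best path or index is always unique.*

*Proof* Write $x=(t,s)$ and number the pieces from zero. Choose $\kappa_0>\dots>\kappa_\ell>0$ with $\sum_j\kappa_j<1/2$, and set

$$\psi_j(x):=\kappa_j\|x\|^2-2s,\qquad g_i(x):=\tfrac12\|x\|^2+\sum_{j<i}\psi_j(x)\quad(0\le i\le\ell+1),\qquad H:=F+G.$$

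The Hessian of $g_i$ is $\alpha_iI$, where $\alpha_i:=1+2\sum_{j<i}\kappa_j\in[1,2)$. The function $H$ is strongly convex with modulus two. So Assumption 1 holds, each $H-g_i$ is strongly convex, and Lemma 3.2 gives Assumption 2.

The sets $C_j:=\{\psi_j=0\}$ are nested circles that touch at the origin. Away from the origin, $\psi_j(x)$ is strictly decreasing in $j$. Hence

$$\mathcal M(x)=\{0\}\ \text{ if }\psi_0(x)<0,\qquad \mathcal M(x)=\{j,j+1\}\ \text{ if }x\in C_j\setminus\{0\}. \tag{13}$$

We first compute $T^{(i)}$ near the origin for $i\le\ell$. A point $y\in C_i$ equals $T^{(i)}(x)$ if

$$\nabla g_i(x)=\nabla F(y)+\nabla g_i(y)+\mu\nabla\psi_i(y)$$

for some $\mu\in[0,1]$, because the right-hand side belongs to $\partial H(y)$. This equation is equivalent to

$$y=\frac{\alpha_ix+(2\mu-1)e}{1+\alpha_i+2\mu\kappa_i}.$$

At $(x,\mu)=(0,\frac12)$ we have $y=0$, and the derivative of $\psi_i(y)$ with respect to $\mu$ is $-4/(1+\alpha_i+\kappa_i)\ne0$. By the implicit function theorem, $\psi_i(y)=0$ has a smooth solution $\mu_i(x)\in(0,1)$ near $x=0$, with $\mu_i(0)=\frac12$. Therefore $T^{(i)}(0)=0$, and $T^{(i)}$ maps a neighborhood of the origin into $C_i$. It multiplies the first coordinate by

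$$\frac{\alpha_i}{1+\alpha_i+2\mu_i(x)\kappa_i}=\lambda_i+o(1),\qquad\lambda_i:=\frac{\alpha_i}{1+\alpha_i+\kappa_i}, \tag{14}$$

as $x\to0$. For $1\le i\le\ell$, the bounds $\alpha_i\ge1+2\kappa_0$ and $\kappa_i<\kappa_0$ give

$$\frac{\lambda_i}{\lambda_0}>\frac{(1+2\kappa_0)(2+\kappa_0)}{2+3\kappa_0}\ge1+\frac{2\kappa_0}3,\qquad\text{so}\qquad\lambda_i^2>(1+\kappa_0)\lambda_0^2. \tag{15}$$

(i) Let $x=(t,s)\in C_0\setminus\{0\}$ be close to the origin. Consider a path of $r\le\ell$ sDCA steps from $x$, with indices $j_1,\dots,j_r$. By (13) and (14), induction shows that $j_l\le l$ and that the $l$th point lies on $C_{j_l}\setminus\{0\}$.

On $C_j$ we have $F(y)-\frac12=\frac12(1+\kappa_j)\|y\|^2$. Near the origin, the second coordinate of $y\in C_j$ is of the order of the square of the first. The endpoint $y$ of the path therefore satisfies

$$F(y)-\tfrac12=\frac{t^2}2\Big[(1+\kappa_{j_r})\prod_{l=1}^r\lambda_{j_l}^2+o(1)\Big].$$

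For the path $(0,\dots,0)$, the coefficient in brackets tends to $(1+\kappa_0)\lambda_0^{2r}$. By (15), the limit is strictly larger for every other path. There are finitely many paths. So there is $\rho>0$ such that, for each $r\le\ell$, the path $(0,\dots,0)$ is the unique best one from every point of the arc

$$A:=\{(t,s)\in C_0:\ 0<|t|<\rho,\ s<1/\kappa_0\}.$$

For $i=0$, the factor (14) lies in $(0,\frac12)$. Hence $T^{(0)}(A)\subseteq A$ for small $\rho$, and the iterates of $T^{(0)}$ on $A$ converge R-linearly to the origin.

Finally, take $x^0$ in the open set where $\psi_0<0$, $t\ne0$ and $\|x\|$ is sufficiently small. By (13), the first index is forced to be zero, and then $x^1\in A$. All later indices are zero as well.

(ii) Take $\ell=1$, $\kappa_0=\frac14$ and $\kappa_1=\frac15$. Then $\alpha_0=1$, $\alpha_1=\frac32$, $\lambda_0=\frac49$ and $\lambda_1=\frac59$. For $x\in A$, the merit (11) of index $i\in\{0,1\}$ equals

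$$\frac12+\frac{t^2}2\big[(1+\kappa_i)\lambda_i^2+\nu(1-\lambda_i)^2+o(1)\big].$$

The bracket tends to $(20+25\nu)/81$ for $i=0$ and to $(30+16\nu)/81$ for $i=1$. The first limit is smaller by at least $1/81$ for all $\nu\in[0,1]$.

Since $i$ is active at $T^{(i)}(x)$, the merit (12) is given by the same formula with $\alpha_i$ in place of $\nu$. The two limits are then $45/81$ and $54/81$. After $\rho$ is decreased, all the rules select index zero on $A$, and the proof ends as in (i). □

On these instances, Algorithm 1 converges to the minimizer $-e$ from every starting point, by Theorem 4.1. The next result shows that the number of pieces in Theorem 6.1(i) is the least possible.

**Proposition 6.1** *If $m\le\ell+1$, then every accumulation point of look-ahead of depth $\ell$ is Clarke stationary.*

*Proof* Suppose an accumulation point $\bar x$ is not Clarke stationary, and take $U$ and $\beta_i$ from Lemma 3.3. The method generates an sDCA sequence, so its steps tend to zero. Thus $x^{k-1},x^k\to\bar x$ along a sequence of multiples $k$ of $\ell$.

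For such $k$, put $y^0:=x^k$. Let $j_l$ maximize $\beta_j$ over $\mathcal M(y^l)$, and put $y^{l+1}:=T^{(j_l)}(y^l)$. The selection rule gives $F(x^{k+\ell})\le F(y^\ell)$. By Lemma 3.1,

$$\frac\sigma2\sum_{l<\ell}\|y^{l+1}-y^l\|^2\le F(x^k)-F(x^{k+\ell})\longrightarrow0 .$$

Hence $x^{k-1},y^0,\dots,y^\ell$ all lie in $U$ for some $k$. Lemma 3.3 then yields $\beta_{i_{k-1}}<\beta_{j_0}<\dots<\beta_{j_\ell}$. This requires $\ell+2$ different pieces, a contradiction. □

Adding pieces that are never active extends Theorem 6.1(i) to every $m\ge\ell+2$. Look-ahead of depth $\ell$ therefore guarantees Clarke stationarity on all programs with $m$ pieces if and only if $\ell\ge m-1$.

## 7 Conclusions

Under Assumption 1, the weak d-stationarity of the limits of sDCA can be supplemented by Clarke stationarity through a tie-breaking rule. No rule yields M-stationarity, even for piecewise polynomial data satisfying Assumption 2, and one-step greedy rules do not yield Clarke stationarity. In particular, the fixed tolerance of ε-DCA cannot be replaced by zero, or by a prescribed geometrically vanishing sequence, even if one asks only for M-stationarity.

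Our examples use decompositions in which $H$ and $G$ share kinks and the pieces $g_i$ have different Hessians. We have not determined whether the same failures can occur when the pieces differ only by affine functions.

## References

1. Pham Dinh, T., Le Thi, H. A.: Convex analysis approach to DC programming: theory, algorithms and applications. Acta Math. Vietnam. 22, 289–355 (1997)
2. Le Thi, H. A., Pham Dinh, T.: DC programming and DCA: thirty years of developments. Math. Program. 169, 5–68 (2018)
3. Pang, J. S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. 42, 95–118 (2017)
4. Dong, H., Tao, M.: On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming. J. Optim. Theory Appl. 189, 190–220 (2021)
5. Clarke, F. H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
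6. Rockafellar, R. T., Wets, R. J.-B.: Variational Analysis. Springer, Berlin (1998)
7. Cui, Y., Pang, J. S., Sen, B.: Composite difference-max programs for modern statistical estimation problems. SIAM J. Optim. 28, 3344–3374 (2018)
8. Abbaszadehpeivasti, H., de Klerk, E., Zamani, M.: On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566 (2021)
9. Tao, M., Li, J. N.: Error bound and isocost imply linear convergence of DCA-based algorithms to d-stationarity. J. Optim. Theory Appl. 197, 205–232 (2023)
10. Lu, Z., Zhou, Z., Sun, Z.: Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization. Math. Program. 176, 369–401 (2019)
11. Le Thi, H. A., Huynh, V. N., Pham Dinh, T.: Finding directional stationary points of DC programs. arXiv:2605.15838 (2026)
12. Niu, Y. S.: RA-DCA: a randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550 (2026)
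13. Feng, Z., Yuan, Y.: A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084 (2026)
14. Greenstein, D., Hallak, N.: Achieving directional-stationarity from a single random direction step. arXiv:2605.22045 (2026)
15. Joki, K., Bagirov, A. M., Karmitsa, N., Mäkelä, M. M., Taheri, S.: Double bundle method for finding Clarke stationary points in nonsmooth DC programming. SIAM J. Optim. 28, 1892–1919 (2018)
16. Cunningham, W. H.: Theoretical properties of the network simplex method. Math. Oper. Res. 4, 196–208 (1979)
17. Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Dev. 16, 407–411 (1972)
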